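# Sinkhorn Distances: The Triangle Inequality by Pouring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn distances compare two histograms through the cheapest transportation table whose entropy is large enough. Cuturi (2013) established their metric properties by gluing two tables into a distribution on three variables and applying the data processing inequality. We give a proof that needs neither step. Pouring part of one row of a table into another row preserves the entropic constraint, and raises the cost by at most the price of carrying that mass between the two bins. Adding up such moves gives the triangle inequality. The only inequality we use about entropy is its concavity between two points.

## 1. Introduction

The main theorem of Cuturi (2013, Theorem 1) says that optimal transportation keeps its symmetry and its triangle inequality when a bound is placed on the mutual information of the transportation table. Its proof adapts the gluing lemma (Villani, 2003, Lemma 7.6), which is also the textbook route for unconstrained transportation (Peyré and Cuturi, 2019, §2.4). Two tables are joined into the law of a Markov chain, and the data processing inequality shows that the endpoints of the chain still meet the constraint.

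The later work we know of does not replace this argument. Bai, Wu and Özgür (2020) state the constrained triangle inequality for general measures without a new proof. Eckstein and Nutz (2022) obtain stability bounds for the penalized problem, again by gluing and data processing. For unconstrained transportation, Clément and Desch (2008) avoid the general disintegration theorem, and Golse (2024) avoids gluing by invoking Kantorovich duality. Neither treats an entropic constraint.

We observe that the two tables never have to be composed. One of them can be read as a list of instructions, each of which moves some mass between two bins. It is then enough to see what a single instruction does to the other table, and this involves only two of its rows. The proof covers every constraint level and all histograms, including those with empty bins. It relies on no cited result.

Section 2 fixes notation, Section 3 proves the theorem, and Section 4 compares the proof with gluing. The appendix contains the proof of the one lemma.

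## 2. Reminders on Optimal Transportation

### 2.1. Tables and Entropy

Let $\Sigma_d$ be the set of probability vectors in $\mathbb R^d$, with vertices $e_1,\dots,e_d$. For $r,c\in\Sigma_d$, let $U(r,c)$ be the set of nonnegative $d\times d$ tables with row sums $r$ and column sums $c$.

The entropy $h$ of a vector or table is the sum of $-u\log u$ over its entries $u$, with $0\log0=0$. It is concave, because $-u\log u$ is continuous on $[0,1]$ and has second derivative $-1/u<0$ for $u>0$.

### 2.2. Ground Metrics

The cost of a table $P$ is $\langle P,M\rangle=\sum_{ij}p_{ij}m_{ij}$, and $d_M(r,c)$ is its minimum over $U(r,c)$. Throughout, $M$ is a *metric matrix*:
$$m_{ii}=0,\qquad m_{ij}=m_{ji}>0\ \ (i\neq j),\qquad m_{ik}\le m_{ij}+m_{jk}.$$

## 3. Sinkhorn Distances

### 3.1. The Entropic Constraint, Row by Row

For $\alpha\ge0$, let
$$U_\alpha(r,c)=\{Q\in U(r,c)\;:\;h(Q)\ge h(r)+h(c)-\alpha\}.$$
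Write row $l$ of $Q\in U(r,c)$ as $r_lw_l$ with $w_l\in\Sigma_d$, choosing $w_l$ arbitrarily if $r_l=0$. Splitting the logarithm of each nonzero entry gives $h(Q)=h(r)+\sum_l r_lh(w_l)$. Hence
$$Q\in U_\alpha(r,c)\iff \sum_l r_l\,h(w_l)\ \ge\ h(c)-\alpha. \tag{1}$$
The threshold $h(c)-\alpha$ does not depend on $r$. The set $U_\alpha(r,c)$ is compact and contains $rc^T$, so the following minimum exists.

**Definition 1** (Cuturi, 2013). $\displaystyle d_{M,\alpha}(r,c)=\min_{Q\in U_\alpha(r,c)}\langle Q,M\rangle.$

### 3.2. Metric Properties

**Theorem 1** (Cuturi, 2013). *Let $\alpha\geq0$ and let $M$ be a metric matrix. Then $d_{M,\alpha}$ is symmetric, and*
$$d_{M,\alpha}(x,z)\le d_{M,\alpha}(x,y)+d_{M,\alpha}(y,z)\qquad\text{for all }x,y,z\in\Sigma_d .$$
*Moreover, $(r,c)\mapsto\mathbf 1_{r\ne c}\,d_{M,\alpha}(r,c)$ is a distance on $\Sigma_d$.*

Our proof changes a histogram two bins at a time. This device is classical in the theory of majorization (Hardy, Littlewood and Pólya, 1934). Summing a one-step bound along a path is also the principle of path coupling (Bubley and Dyer, 1997). The one-step bound we need is the following.

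**Lemma 1** (Pouring Lemma). *Let $r,c\in\Sigma_d$, $i\ne j$ and $0<t\le r_j$. Then*
$$d_{M,\alpha}\big(r+t(e_i-e_j),\,c\big)\le d_{M,\alpha}(r,c)+t\,m_{ij}.$$

The lemma is obtained by pouring mass $t$ from row $j$ of an optimal table into row $i$. The appendix gives the two computations involved.

*Proof of Theorem 1.* Let $P\in U_\alpha(x,y)$ be optimal. Start from the histogram $y$. For each pair $i\ne j$ with $p_{ij}>0$, in any order, move mass $p_{ij}$ from bin $j$ to bin $i$. Every move is possible, since bin $j$ starts with $y_j=\sum_ip_{ij}$, which covers all its withdrawals. The final histogram is
$$y+\sum_{ij}p_{ij}(e_i-e_j)=y+x-y=x.$$
Applying Lemma 1 with $c=z$ to each move gives
$$d_{M,\alpha}(x,z)\le d_{M,\alpha}(y,z)+\sum_{ij}p_{ij}m_{ij}=d_{M,\alpha}(y,z)+d_{M,\alpha}(x,y). \tag{2}$$

Transposition maps $U_\alpha(r,c)$ onto $U_\alpha(c,r)$ and preserves cost, which proves symmetry. If $r\neq c$, an optimal table cannot be diagonal, so $d_{M,\alpha}(r,c)>0$. Thus $\mathbf 1_{r\ne c}\,d_{M,\alpha}$ is symmetric and vanishes exactly when $r=c$. Its triangle inequality is (2) when $x,y,z$ are distinct, and is trivial when two of them coincide. ∎

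*Remark 1.* The formula for the cone of metric matrices in Cuturi (2013) leaves symmetry and off-diagonal positivity unstated. Since $d_{M,\alpha}(e_i,e_j)=m_{ij}$, they are necessary for the symmetry and coincidence claims respectively. We use them only for those claims, so the triangle inequalities are proved on the whole cone as printed there.

*Remark 2.* The inequality in (2) holds for every $P\in U(x,y)$. It therefore gives the sharper bound
$$|d_{M,\alpha}(x,z)-d_{M,\alpha}(y,z)|\le d_M(x,y).$$
We do not claim this bound as new. Gluing also yields it, and close relatives appear in Bai, Wu and Özgür (2020, Proposition 2.2) and Eckstein and Nutz (2022, Theorem 3.7).

## 4. Comparing Pouring with Gluing

Nothing in this section is needed for Theorem 1.

### 4.1. What Is Removed

| | Gluing | Pouring |
|---|---|---|
| Construction | the three-variable law $p_{ij}q_{jk}/y_j$ and its $(i,k)$ marginal | one row operation |
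| Marginals | two double sums | read off the two changed rows |
| Entropy | Markov property, mutual information, data processing inequality | the definition of concavity |
| Cost | a triple sum, split and resummed | one sum over one row |

In exchange, pouring needs the observation that the moves listed in $P$ lead from $y$ to $x$.

The gluing proof can be made self-contained by proving the data processing inequality in place, with Jensen's inequality on each row and an exchange of sums. That version still builds the composite table and computes its marginals and its cost. Our entropy step is the special case of data processing in which only two distributions are mixed, and there the inequality is concavity itself.

### 4.2. Does Pouring Need Less Than Gluing?

Besides the existence of minimizers, our proof of (2) uses only that a pour keeps a table admissible. This can hold when the gluing lemma is false.

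For example, let $d\ge2$ and replace the entropic constraint by $\det Q\le0$. This is a closed condition satisfied by $rc^T$. A pour multiplies the determinant by $1-t/r_j\ge0$, so our proof gives the triangle inequality for this constraint too.

Now let $T$ be the permutation matrix of a transposition. The table $T/d$ is admissible, but gluing it to itself gives $I/d$, which is not. The pouring argument therefore does not pass through the gluing lemma, even implicitly. The example borrows the determinant obstruction familiar from the Markov embedding problem (see Baake and Sumner, 2020).

## 5. Conclusion

The triangle inequality for Sinkhorn distances follows from two facts about a single pour: mixing two distributions does not lower their average entropy, and moving mass $t$ from bin $j$ to bin $i$ adds at most $t\,m_{ij}$ to the cost. The argument uses finitely many bins and a linear cost, which is the setting of the original theorem. We make no claim to simplify the extensions to general measures or to Wasserstein distances of order $p>1$.

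## 6. Appendix: Proofs

*Proof of Lemma 1.* Let $Q\in U_\alpha(r,c)$ be optimal, with rows $r_lw_l$. Subtract $tw_j$ from row $j$ and add it to row $i$. These rows become $(r_j-t)w_j$ and $r_iw_i+tw_j$, so the new table lies in $U(r+t(e_i-e_j),c)$. The sum in (1) changes by
$$(r_i+t)\,h\!\left(\frac{r_iw_i+tw_j}{r_i+t}\right)-r_i\,h(w_i)-t\,h(w_j),$$
which is nonnegative because $h$ is concave. The new table therefore satisfies the entropic constraint. The cost changes by
$$t\sum_k (w_j)_k\,(m_{ik}-m_{jk})\le t\,m_{ij}.\qquad\blacksquare$$
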